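# Nearly linear memory forces polynomial dependence on the condition number in policy evaluation with Markov switching

Claude

*Autonomous unpublished manuscript*

**Abstract** Temporal-difference learning with a constant step-size stores $O(d)$ numbers for $d$ features, but its guarantees deteriorate polynomially with the condition number $\kappa$ of the features. This paper shows that, under Markov switching, no algorithm with comparable memory avoids such a dependence. The observations are Gaussian, their covariance depends on a hidden Markov regime, and one parameter represents the cost function almost exactly in all regimes. For $d^{C}\le\kappa\le d^{\sqrt{\log d}}$, every algorithm with at most $d^{1.01}$ bits needs more than $\kappa^{c}$ observations in the worst case to estimate this parameter to constant accuracy, where $c,C>0$ are absolute constants. On the same class, temporal-difference learning needs $O(d^2\kappa^2)$ observations, while $d$ observations suffice with $O(d^2\log\kappa)$ bits. The hard models switch on many time scales, including slow ones, but their covariance varies only by a factor $1+o(1)$.

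**Keywords** Temporal-difference learning · Memory–sample trade-offs · Condition number · Markov switching · Query complexity

## 1. Introduction

This paper studies the statistical price of the small memory of temporal-difference learning. With linear function approximation, the method keeps only a parameter vector and an eligibility trace. Least-squares methods (Bradtke & Barto, 1996) keep a matrix. They are insensitive to the conditioning of the features, whereas temporal-difference learning is slow in weakly excited directions.

Temporal-difference learning was introduced by Sutton (1988), and its convergence with function approximation was established by Tsitsiklis and Van Roy (1997). Tadić (2006) analyzed the version suited to a finite-precision computer, which has a constant step-size and a projection, and applied the analysis to models with Markov switching. His error bound contains the inverse of a smallest eigenvalue, and he noted that its constant seemed hard to improve. Later fast rates also depend polynomially on this eigenvalue (Bhandari, Russo, & Singal, 2018; Srikant & Ying, 2019; Samsonov et al., 2024). These results leave open whether the dependence is a defect of the algorithm or a consequence of its memory.

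It is shown here that, under Markov switching, it is a consequence of the memory. Consider Gaussian switching models with an almost exactly representable cost function and condition number $\kappa=d^a$, where $C\le a\le\sqrt{\log d}$. For every memory size between $Cd\log\kappa$ and $d^{1.01}$ bits, the optimal worst-case number of observations is $d^{\Theta(a)}$. Constant step-size temporal-difference learning attains this order of the exponent. With $O(d^2\log\kappa)$ bits, $d$ observations are enough. The lower bound places no restriction on the form of the algorithm or on its computation time.

Section 2 defines the model, states the main results and compares them with earlier work. Section 3 shows how computations with bounded memory can be simulated by few matrix–vector products. The lower bound is proved in Section 4, and the upper bounds in Section 5. Section 6 treats on-line regression as a special case.

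## 2. Main results

Let $\{s_n\}_{n\ge0}$ be an unobserved Markov chain, called the regime. Let $X_n=(\phi_n,y_n)\in R^d\times R$ be the observation, where $\phi_n$ is the feature vector. The discount factor is $\alpha\in(0,1)$, and the transition cost is $c(X_n,X_{n+1})=y_n-\alpha y_{n+1}$. The discounted cost-to-go at time $n$ is therefore $y_n$.

Temporal-difference learning with step-size $\gamma$ and trace parameter $\lambda\in[0,1]$ is defined by

$$\theta_{n+1}=\Pi(\theta_n+\gamma\delta_{n+1}e_{n+1}),\tag{1}$$
$$\delta_{n+1}=c(X_n,X_{n+1})+\alpha\theta_n^T\phi_{n+1}-\theta_n^T\phi_n,\tag{2}$$
$$e_{n+1}=\alpha\lambda e_n+\phi_n.\tag{3}$$

Here $\theta_0=e_0=0$, and $\Pi$ is the projection on the unit ball.

A *learner with $M$ bits* is any recursion $V_{n+1}=F_n(V_n,X_n)$ with $V_n\in\{0,1\}^M$ and fixed $V_0$. Its estimate $\hat\theta_T$ is a function of $V_T$. Its prediction $\hat y_n$ is a function of $(V_n,\phi_n)$. All these functions are measurable, and they may depend on time and on an independent random seed.

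Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. The orthogonal projection on a subspace $E$ is $P_E$, and $P_E^\perp=I-P_E$. The letters $c,C$ denote positive absolute constants.

The models are assumed to satisfy the following conditions.

**A1.** *$\{s_n\}$ is a stationary Markov chain on a Borel subset of a Euclidean space, with a unique invariant probability measure. Given its path, the $X_n$ are independent, and $X_n\sim N(0,\Sigma(s_n))$.*

**A2.** *$\kappa^{-1}I\preceq E(\phi_n\phi_n^T\mid s_n=s)\preceq I$ for all $s$.*

**A3.** *The vector $\theta_*=(E\phi_0\phi_0^T)^{-1}E(\phi_0y_0)$ satisfies $\|\theta_*\|\le1$, and $E((y_n-\theta_*^T\phi_n)^2\mid s_n=s)\le\kappa^{-6}$ for all $s$.*

A1 imposes no mixing rate. It makes observations at different times uncorrelated, so $\theta_*$ is the temporal-difference fixed point for every $\lambda$. A2 requires persistent excitation in each regime. A3 says that one parameter fits all regimes. Thus a learner has no statistical reason to wait for the regime to mix.

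**Theorem 1.** *There are absolute constants $c,C>0$ and a sequence $\varepsilon_d\to0$ with the following property. Let $d^C\le\kappa\le d^{\sqrt{\log d}}$ and $T\le\kappa^c$. For every learner with at most $d^{1.01}$ bits, there is a model satisfying A1–A3 in which, with probability at least $1-\varepsilon_d$,*

$$\|\hat\theta_T-\theta_*\|>1/100\qquad\text{and}\qquad|\hat y_n-y_n|>1/\kappa\quad\text{for all }n<T.$$

*The model can be chosen so that $\Sigma(s)\preceq(1+d^{-1/3})\Sigma(s')$ for all $s,s'$.*

**Theorem 2.** *Let A1–A3 hold, with $d$ sufficiently large and $\kappa\ge d^4$.*

*(i) For $0<\gamma\le1/2$, the algorithm (1)–(3) satisfies*

$$E\|\theta_n-\theta_*\|^2\le e^{-2\gamma n/\kappa}+\frac{C\kappa d^2\gamma}{(1-\alpha\lambda)^2}+\frac2{\kappa^2}.\tag{4}$$

*For fixed $\alpha,\lambda$, an implementation with $O(d\log\kappa)$ bits has error at most $1/100$ with probability at least $0.99$ after $O(d^2\kappa^2)$ observations.*

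*(ii) A learner with $O(d^2\log\kappa)$ bits has error at most $\kappa^{-2}$ with probability $1-o(1)$ after $d$ observations.*

Theorem 1 is the main result. Theorem 2 is elementary and is included for comparison. Together they show that, in the stated range, temporal-difference learning is optimal among learners with nearly linear memory up to the value of the exponent of $\kappa$.

The constants have not been optimized: the proof gives $c=10^{-6}$ and $C=4000$. The hard regime chain contains a periodic counter, and its slowest component remains fixed for longer than $T$ steps.

The closest earlier question is due to Sharan, Sidford, and Valiant (2019). They conjectured that linear regression with independent, identically distributed Gaussian observations and $\kappa$ polynomial in $d$ requires either quadratic memory or $d\cdot\mathrm{poly}(\kappa)$ samples. Theorem 1 gives a bound of this form for switching observations and memory $d^{1.01}$. It does not decide the independent case, because the proof uses the switching.

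For isotropic features and accuracy $\epsilon$, Sharan et al. proved a lower bound of order $d\log\log(1/\epsilon)$. A bound of order $d\log(1/\epsilon)$ appears in (OpenAI, 2026). Dagan, Kur, and Shamir (2019) proved quadratic space bounds for one pass over a worst-case linear system. Kelner et al. (2022) gave algorithms with small memory for clustered spectra. Exponential memory–sample trade-offs over finite fields go back to Raz (2016).

Memory lower bounds are also known for optimization with an oracle (Marsden et al., 2022; Blanchard, 2024; Menart, Nikolov, & Shamir, 2026). In particular, Blanchard proved bounds polynomial in the inverse accuracy for feasibility problems. There, an oracle reacts to the algorithm and decides what to reveal. Here the data are independent of the learner, and with high probability $d$ consecutive observations essentially determine $\theta_*$.

Several ideas of the proof come from these and other works. Counting independent, nearly null vectors follows Marsden et al. (2022), and the use of nested scales follows Blanchard (2024). Lemma 2 uses the block Krylov reduction of Chewi et al. (2023). Lemma 5 adapts the density-restoring argument of Göös, Pitassi, and Watson (2017). Lemma 7 compresses a message by rejection sampling, as in (Harsha et al., 2010).

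## 3. Preliminary results

In Sections 3 and 4, $d$ denotes the dimension of $X_n$, so there are $d-1$ features. It is assumed to be sufficiently large. Let

$$u=\lceil d^{1/200}\rceil,\quad J=u^3,\quad p=u^5,\quad K=u^{26},\quad\beta=d/u^{21},\quad\ell=2u^{90},$$
$$k=\ell\lfloor d/(\ell\log d)\rfloor,\quad L=d^2,\quad\eta=d^{-100},\quad\sigma=\kappa^{-4}.$$

The letter $N$ denotes an integer not exceeding $u^{37}$. A matrix is *standard* if its entries are independent $N(0,1)$ variables. Unless stated otherwise, $H,H_i$ are standard $d\times k$ matrices, $G,G_i$ are standard $k\times N$ matrices, and all are independent. All selections are made measurably.

A *pool* with covariance $\Sigma$ is a $d\times L$ matrix with independent $N(0,\Sigma)$ columns. A *column query* to a matrix $Z$ returns $Za$ for a chosen $a$. A *row query* returns $w^TZ$ for a chosen $w$.

A *protocol* is a randomized procedure which starts in one of at most $2^{du^2+1}$ states, adaptively queries at most $u$ pools in succession, and ends in one of these states. Its working memory is unrestricted.

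A quantity is *negligible* if it is at most $\exp(-c\log^2d)$. Distances between laws are in total variation. A statement holds *for most $H$* if it holds whenever $\|H\|\le3\sqrt d$, except on a set of probability at most $\exp(-cdu^{9/2})$. The same term is used for several matrices $H_i$.

This notion is preserved by union bounds over $\exp(O(du^4))$ statements. It is also preserved by averaging. If a $[0,1]$-valued error is negligible for most $H$, uniformly for each value of an independent variable, then so is its average over that variable. This follows from Fubini's theorem and the Markov inequality.

Three published facts are used.

- **F1** (Davidson & Szarek, 2001). The singular values of a standard $a\times b$ matrix, $a\ge b$, are within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.
- **F2** (Sankar, Spielman, & Teng, 2006). If $A$ is a fixed $a\times a$ matrix and $G$ is a standard one, then $\mathcal P(\|(A+G)^{-1}\|\ge t)\le2.35\sqrt a/t$.
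- **F3** (Chen, Dafnis, & Paouris, 2015, Theorem 1). Let $\xi_1,\dots,\xi_p$ be centered, jointly Gaussian vectors whose joint covariance is at most $t\ge1$ times its block-diagonal part. Then $E\prod_if_i(\xi_i)\le\prod_i(Ef_i(\xi_i)^t)^{1/t}$ for nonnegative $f_i$.

Finally, let $\mu_a=\cot((2a-1)\pi/(2\ell))$ for $1\le a\le\ell$, so that $1/\ell\le|\mu_a|\le\ell$. Let $D$ be the diagonal $d\times d$ matrix containing each $\mu_a$ with multiplicity $k/\ell$, and $\mu_0=0$ with multiplicity $d-k$. For a Haar orthogonal matrix $O$, put

$$B=O^TDO,\qquad\bar B=(B^2+\sigma^2I)^{1/2}.$$

*Outline of the results of Section 3:* The results needed later are Lemmas 2, 3 and 7. Lemma 2, which rests on Lemma 1, says that nearly null vectors of $B$ are hard to find. Lemma 3 says that, until a new such vector appears, queries to a pool masked by $B$ can be answered using samples from the hidden covariance. Lemma 7, which rests on Lemmas 4–6, says that a short message computed from masked samples can be generated with few queries. Both simulations fail with polynomially small probability. Their failures are detectable and can be repaired, which allows $\eta$ to be a fixed power of $d$.

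**Lemma 1.** *Let $F$ be a real polynomial of degree $t\le\ell/2$, with $F\ge1$ on $R$. Then*

$$(\ell-t)\log F(0)\le\sum_{a=1}^{\ell}\log F(\mu_a)+t^2\log(2\ell).$$

**Proof:** Assume $t\ge1$. The numbers $z_a=(\mu_a-i)/(\mu_a+i)$ are the roots of $z^\ell=-1$. Take a root $\zeta$ of $F$, conjugated if necessary so that $\operatorname{Im}\zeta\ge0$, and put $z=(\zeta-i)/(\zeta+i)$. Then $|z|\le1$ and

$$|\zeta-\mu_a|=|\zeta+i|\frac{|z-z_a|}{|1-z_a|}\ge|\zeta|\frac{|z-z_a|}{|1-z_a|}.$$

Let $z_b$ be a node nearest to $z$, and write $v=z/z_b=re^{i\varphi}$ with $|\varphi|\le\pi/\ell$. We have $|1-v^\ell|\ge1-r$ and $|1-v^\ell|\ge\sin(\ell|\varphi|/2)\ge|\varphi|$. Hence $|1-v^\ell|\ge|1-v|/2$, which gives $\prod_{a\ne b}|z-z_a|\ge1/2$.

Delete $t$ indices, including a nearest one for each root. Over the remaining indices, $\prod|z-z_a|\ge2^{-t}$. Also $\prod|1-z_a|\le2(\ell/2)^t$, because the full product is $2$ and each factor is at least $2/\ell$. Thus $\prod|\zeta-\mu_a|\ge|\zeta|^{\ell-t}(2\ell)^{-t}$. Multiply over the roots, and restore the deleted indices using $F\ge1$. □

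**Lemma 2.** *Let $1\le j\le J$. Suppose that a randomized procedure accesses $B$ through at most $u^{40}$ adaptive products $w\mapsto Bw$ and outputs $W=[w_1,\dots,w_j]$. Then*

$$\mathcal P\big(\max_i\|Bw_i\|\le1,\ \det(W^TW)\ge d^{6j}\big)\le e^{-kj}.$$

**Proof:** Append the outputs to the queries, and pad their number to $q=u^{41}$. Let $\xi_1,\dots,\xi_q$ be independent standard vectors. Put

$$\mathcal L_i=\operatorname{span}\{D^t\xi_s:\ s\ge1,\ t\ge0,\ s+t\le i\},\qquad\mathcal L_i^+=\mathcal L_i+D\mathcal L_i.$$

These spaces have dimension less than $d$.

Generate $O$ gradually, so that before the $i$-th query $O^T$ has been revealed on $\mathcal L_{i-1}^+$. Let $v$ be the unit direction of the component of that query orthogonal to $O^T\mathcal L_{i-1}^+$. If the component vanishes, take any orthogonal unit vector. Conditionally, $Ov$ is uniform on the unit sphere of $(\mathcal L_{i-1}^+)^\perp$, so it can be generated as the normalized projection of $\xi_i$. Then $O$ maps the query into $\mathcal L_i$, and revealing $O^T$ on $\mathcal L_i^+$ determines the answer.

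Split $[\xi_1,\dots,\xi_q]$ into row blocks $\Xi_0,\dots,\Xi_\ell$ according to the eigenvalues of $D$. By the preceding construction, block $a$ of $OW$ equals $\Xi_aP(\mu_a)$ for some $q\times j$ polynomial matrix $P$ of degree less than $q$. Define

$$F(\mu)=\det(I+d^{-3}P(\mu)^TP(\mu)),\qquad S_a=\Xi_a^T\Xi_a.$$

If $\max_i\|Bw_i\|\le1$, then $\sum_{a\ge1}\|\Xi_aP(\mu_a)\|_F^2\le\ell^2j\le d$. Hence, for $a\ge1$, we have $P(\mu_a)P(\mu_a)^T\preceq dS_a^{-1}$ and

$$F(\mu_a)\le\Delta_a:=\det(I+d^{-2}S_a^{-1}).$$

The matrices $S_1,\dots,S_\ell$ are independent. Their density is proportional to $(\det S)^be^{-\operatorname{tr}S/2}$, where $b=(k/\ell-q-1)/2\ge k/(4\ell)$. Since $\Delta_a^{k/(4\ell)}(\det S_a)^b\le\det(S_a+d^{-2}I)^b$, a shift of the integration variable gives $E\Delta_a^{k/(4\ell)}\le e^{q/(2d^2)}$. Therefore

$$\mathcal P\Big(\sum_a\log\Delta_a\ge8\ell j\Big)\le2e^{-2kj}.$$

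Outside this event, Lemma 1 gives $F(0)\le e^{17j}$, because $\deg F\le2u^{44}$. Moreover, $\|\Xi_0\|\le d$ except with probability $2e^{-d^2/4}$. When both bounds hold,

$$\det(W^TW)\le\det(d^2P(0)^TP(0)+dI)\le d^{5j}F(0)<d^{6j}.\qquad\square$$

Let $\mathcal V\subset R^d$ be a subspace. A run of a protocol *escapes from $\mathcal V$* when the span of the row queries addressed to the current pool contains a vector $w$ with $\|\bar Bw\|=1$ and $\operatorname{dist}(w,\mathcal V)>d^5$. The *witness* of the escape is an integer vector $\hat w$ nearest to such a $w$. It satisfies

$$\|\hat w\|\le2/\sigma,\qquad\|B\hat w\|\le d,\qquad\operatorname{dist}(\hat w,\mathcal V)\ge d^4.\tag{5}$$

**Lemma 3.** *Fix a protocol with at most $Q\le u^{33}$ queries, its initial state, the matrix $B$, and a subspace $\mathcal V$ of dimension at most $J$. Let $0\preceq\Sigma'\preceq d^2I$. The products $\Sigma'v$, $v\in\mathcal V$, determine a matrix $\tilde A$ from a fixed list of size at most $\exp(Jd\log^3d)$. There is a procedure, called a light run, which accesses $\Sigma'$ only through $\tilde A$ and $Q+J$ independent $N(0,\Sigma')$ samples, and has the following properties.*

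*(i) It finishes the protocol, or stops at the first escape, or stops by rejection. Rejection has probability at most $2Q/d^2$.*

*(ii) Given $\Sigma'$ on $\mathcal V$, a stopped run can be completed with at most $Q$ further operations, each a product with $\Sigma'$ or a draw from $N(0,\Sigma')$. The law of the complete transcript is within negligible distance of that on independent pools with covariance $\bar B^2+\eta^2\Sigma'$.*

**Proof:** Decompose $z\sim N(0,\Sigma')$ as $E(z\mid P_{\mathcal V}z)+z^\perp$. The summands are independent, and $z^\perp\perp\mathcal V$. Denote their covariances by $AA^T$ and $\Sigma^\perp$, where $A\in R^{d\times J}$ is determined by $\Sigma'$ on $\mathcal V$. Let $\tilde A$ be $A$ rounded to precision $e^{-\log^2d}$.

We have $\bar B^2\succeq\sigma^2I$ and $\log(1/\sigma)\le4\log^{3/2}d$. By Pinsker's inequality, replacing $A$ by $\tilde A$ therefore changes the law of the pools negligibly. The procedure generates the component with covariance $\eta^2\tilde A\tilde A^T$ itself. It remains to answer queries to

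$$Z_1=\bar BG+\eta Z^\perp,$$

where $G$ is a standard $d\times L$ matrix and $Z^\perp$ is a pool with covariance $\Sigma^\perp$. If $X$ is the matrix of input samples, multiplying $X$ by $Q$ orthonormal vectors in the kernel of $P_{\mathcal V}X$ gives $Q$ independent $N(0,\Sigma^\perp)$ samples.

By linearity, assume that the column queries to the current pool are orthonormal, and that the matrix $W$ of its row queries satisfies $W^T\bar B^2W=I$. For each column query $a$, record both $Ga$ and $Z^\perp a$. Let $\Psi$ be the restriction of $W^TZ_1$ to the orthogonal complement of the column queries.

Given the record, the columns $(g,z)$ of $(G,Z^\perp)$ in an orthonormal basis of that complement are independent. Each has its prior law conditioned on $W^T(\bar Bg+\eta z)$ being the corresponding column of $\Psi$. Before conditioning, the latter vector has covariance $I+\Delta$, where $\Delta=\eta^2W^T\Sigma^\perp W$. Until an escape occurs, $\|\Delta\|\le\eta^2d^{12}$.

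Write $\varphi_S$ for the $N(0,S)$ density. The next query is handled as follows.

- A row query requires a new row of $\Psi$. Propose a standard row, and call it admissible if its norm is at most $2d$. Relative to the proposal, the exact density is the ratio of the new to the old value of $\prod_\zeta\varphi_{I+\Delta}(\zeta)/\varphi_I(\zeta)$, where $\zeta$ runs over the columns of $\Psi$.
- For a column query $a$, the vector $\zeta=W^TZ_1a$ is known. Propose a fresh sample $z\sim N(0,\Sigma^\perp)$ as $Z^\perp a$, and call it admissible if $\|W^Tz\|\le d^7$. The exact relative density is $\varphi_I(\zeta-\eta W^Tz)/\varphi_{I+\Delta}(\zeta)$. Once $z$ is fixed, draw $Ga$ from its conditional law, which does not involve $\Sigma^\perp$.

While all proposals are admissible, $\|\Psi\|_F\le d^2$. The logarithms of both relative densities are then $O(\eta d^9)$ at admissible proposals, so the densities exceed $1-d^{-2}$.

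Accept an admissible proposal with probability $1-d^{-2}$, and reject in all other cases. Inadmissibility has probability at most $e^{-d}$, which proves (i).

The law of an accepted proposal, viewed as a subprobability measure, is dominated by the exact law. After a rejection, draw from the normalized difference of the two. For subsequent queries, or after an escape, use the exact laws directly.

These draws require $\Sigma^\perp W$, which costs one product per row query. The relative densities depend on $z$ only through $W^Tz$. So one may draw $W^Tz$ first, and obtain $z$ by a linear correction of one fresh Gaussian sample. This proves (ii). □

Consider now a random element $\omega$, independent of $H$, and subspaces $U(\omega)\subset R^k$ of dimension at most $N$. A probability measure $\nu$ on the values of $\omega$ is *spread* if

$$\nu\big(\|P_{U'}P_{U(\omega)}\|>p^{-2}\big)\le p^{-2}$$

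for every subspace $U'$ of dimension at most $N$.

**Lemma 4.** *(i) Let $\mathcal B$ be an event determined by $(\omega,HP_{U(\omega)})$, with probability at most $\rho$. The following holds outside a set of $H$ of probability $2e^{-kp/4}$. If a spread measure is concentrated on the section of $\mathcal B$ at $H$, and has density at most $1/b$ relative to the law of $\omega$, then*

$$b\le e^{k/4}\rho^{1/(1+1/p)}.$$

*(ii) Let $\omega=G$ have $k$ rows and at most $N$ columns. Let $U(G)$ be the range of $PG$ for a fixed orthogonal projection $P$. Suppose that, under $\nu$, the least singular value of $PG$ is at least $\sqrt k/2$. Suppose also that there are at most $5^N$ unit vectors $a$ such that $\|x\|\le2\max_a|a^Tx|$ for all $x$, and each $Ga$ has density at most $e^{2\beta}$ relative to $N(0,I)$. Then $\nu$ is spread.*

**Proof:** (i) Take independent copies $\omega_1,\dots,\omega_p$. Let $R(H)$ be the conditional probability that all belong to the section of $\mathcal B$ and that $\|P_{U(\omega_i)}P_{U(\omega_j)}\|\le p^{-2}$ for $i\ne j$. For such subspaces, the restrictions of $H$ satisfy F3 with $t=1+1/p$. By F3 and the Jensen inequality, $ER(H)\le\rho^{p/(1+1/p)}$.

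A spread measure as in the statement gives $R(H)\ge b^p/2$, by a union bound over pairs. The Markov inequality completes the proof.

(ii) Put $U''=PU'$. A standard vector $g$ satisfies $E\exp(\|P_{U''}g\|^2/4)\le2^{N/2}$. Hence $\max_a\|P_{U''}Ga\|^2\le12\beta$, except with $\nu$-probability $5^N2^{N/2}e^{-\beta}\le p^{-2}$. In that case,

$$\|P_{U'}P_{U(G)}\|\le2k^{-1/2}\|P_{U''}G\|\le14\sqrt{\beta/k}\le p^{-2}.\qquad\square$$

Fix a $1/2$-net $\mathcal N$ of the unit sphere of $R^N$ with at most $5^N$ points. Let $\mathcal A$ be the family of subspaces spanned by at most $K$ net points, including the zero subspace. Then $\log|\mathcal A|\le2NK=o(\beta)$.

**Lemma 5.** *Let $f$ map $R^{d\times N}$ into a set of size at most $e^{du^4}$, and let $P(o\mid Z)=\mathcal P(f(HG+\eta Z)=o\mid H)$. There are probability kernels $R_E(o\mid ZP_E)$, $E\in\mathcal A$, depending on $f$ and $H$, with the following property. For each $Z$ with $\|Z\|_F\le d^3$, the quantity*

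$$\sum_o\Big(P(o\mid Z)-e^k\sum_{E\in\mathcal A}R_E(o\mid ZP_E)\Big)_+$$

*is negligible for most $H$.*

**Proof:** Define

$$r_E(o)=\mathcal P\big(f(HG+\eta ZP_E)=o\mid GP_E,\ HGP_E\big),$$

and let $R_E$ be its average over $G$ at fixed $H$.

Fix $Z$, and write $o(G)=f(HG+\eta Z)$ and $M_*=du^4$. Put $p_E(o)=\mathcal P(o(G)=o\mid H,GP_E)$. Let $E(G)$ maximize $e^{-\beta\dim E}p_E(o(G))$ over $\mathcal A$.

Call $G$ typical if its least singular value is at least $\sqrt k/2$ and $p_0(o(G))\ge e^{-2M_*}$. Atypical $G$ have negligible probability for every $H$. For typical $G$, we have $\dim E(G)\le2M_*/\beta\le K-1$. Let

$$b_E(o)=\mathcal P\big(G\text{ is typical},\ E(G)=E,\ o(G)=o\mid H,GP_E\big).$$

The terms with $b_E(o)<e^{-\beta}p_E(o)$ have total mass at most $|\mathcal A|e^{-\beta}$, and are discarded. Every remaining positive term satisfies $b_E(o)\ge e^{-3M_*}$, since $p_E(o)\ge p_0(o)$.

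For such a term, let $\nu$ be the conditional law of the restriction $G'$ of $G$ to $E^\perp$, given the event defining $b_E(o)$. For $a\in\mathcal N\setminus E$, let $a^\perp$ be the normalized projection of $a$ on $E^\perp$. On that event, maximality gives $p_{E+Ra}(o)\le e^\beta p_E(o)$. Therefore $Ga^\perp$ has density at most $e^\beta p_E(o)/b_E(o)\le e^{2\beta}$ under $\nu$.

Let $U(G')$ be the projection of the range of $G'$ on the orthogonal complement of the range of $GP_E$. The projected matrix has least singular value at least that of $G$. So Lemma 4(ii) shows that $\nu$ is spread.

Now condition on $(GP_E,HGP_E)$. Let $\mathcal B$ be the event that $o(G)=o$ and the least singular value of $G$ is at least $\sqrt k/2$. Under the latter condition, put $H'=\eta ZP_E^\perp(G^TG)^{-1}G^T$. Then

$$HG+\eta Z=(H+H')G+\eta ZP_E,\qquad H'GP_E=0,\qquad\|H'\|_F\le1/d.$$

The Hölder inequality for the Gaussian shift $H'$, followed by the Jensen inequality, bounds the conditional probability of $\mathcal B$ by $2r_E(o)^{1/(1+1/p)}$. Outside the exceptional event of Lemma 4(i), it follows that

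$$b_E(o)\le2e^{k/4}r_E(o)^{1/(1+1/p)^2}.$$

Since $b_E(o)\ge e^{-3M_*}$ and $M_*/p=o(k)$, this implies $b_E(o)\le e^kr_E(o)$.

Take a union bound over $(E,o)$. For most $H$, the exceptional events have negligible probability over $G$. Summing the remaining $b_E(o)$ over $E$ and averaging over $G$ gives a measure dominated by both $P(\cdot\mid Z)$ and $e^k\sum_ER_E$. Its mass differs negligibly from one. □

**Lemma 6.** *Let $h:R^{d\times N}\to\{1,\dots,\lceil e^{2k}\rceil\}$, and let $E_i\subset R^N$ be subspaces of dimension at most $K$. Put $X=H_2G_2+\eta H_3G_3+\eta^2Z$. There is a procedure which knows $H_2,H_3$, makes at most $p+K$ queries to $Z$, and either aborts or outputs a pair $(i,x)$. For each $Z$ with $\|Z\|_F\le d^3$ and most $(H_2,H_3)$, it aborts with probability at most $3/d^2$. Moreover, its subprobability output law is dominated, up to negligible mass, by the law of $(h(X),XP_{E_{h(X)}})$ given $H_2,H_3$.*

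**Proof:** *Step 1: localization.* The procedure draws $G_2$ and aborts unless its singular values lie in $[\sqrt k/2,2\sqrt k]$. Expectations over $G_2$ are restricted to this event. Put $Y=H_2G_2$. Then $\|Y\|_F\le d^2$ whenever $\|H_2\|\le3\sqrt d$.

For fixed $G_2$ and random $H_2$, the matrix $Y$ has a Gaussian density $\chi^2$ with covariance at least $I$. If $\|Y\|_F\le d^2$, then

$$\frac{\chi(Y+x)}{\chi(Y)}\le e^{d^2\|x\|_F},\qquad\frac{\chi(Y+x)}{\chi(Y)}=1+O(d^2\|x\|_F)\quad\text{for }\|x\|_F\le d^{-2}.\tag{6}$$

Let $g_i=\chi\,1_{\{h=i\}}$, so that $\sum_ig_i=\chi$ and $\sum_i\|g_i\|_{L^2}^2=1$. With $\Gamma=G_3P_{E_i}$, define

$$F_i(y;\Gamma)=E_{G_3}\big(g_i(y+\eta H_3G_3)\mid\Gamma\big),\qquad\bar F_i(y)=E_\Gamma F_i(y;\Gamma).$$

Their unitary Fourier transforms in $y$ have squared modulus

$$|\hat g_i(\Xi)|^2\exp\big(-\eta^2\|H_3^T\Xi P_E^\perp\|_F^2\big),\tag{7}$$

with $E=E_i$ and $E=0$, respectively.

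*Step 2: the row queries.* Take the image of the measure $|\hat g_i(\Xi)|^2d\Xi$ under each column of $\eta\Xi P_E^\perp$. Sum over columns, over $i$ and over $E\in\{0,E_i\}$, and average over $G_2$. The resulting measure $\Lambda$ on $R^d$ has mass at most $2N$. It does not depend on $H_2,H_3,Z$.

For most $H_3$, there is a subspace $\mathcal U$ of dimension less than $p$ such that

$$\int_{\operatorname{dist}(\xi,\mathcal U)\ge d}e^{-\|H_3^T\xi\|^2}\Lambda(d\xi)\le e^{-20k}.\tag{8}$$

To see this, integrate $\prod_{j\le p}e^{-\|H_3^T\xi_j\|^2}$ against $\Lambda^{\otimes p}$ over the tuples in which each $\xi_j$ is at distance at least $d$ from the span of its predecessors. If no $\mathcal U$ exists, the integral is at least $e^{-20kp}$. For a tuple with Gram matrix $S$, the integrand has expectation $\det(I+2S)^{-k/2}\le d^{-kp}$. So no $\mathcal U$ exists with probability at most $(2Ne^{20k}d^{-k})^p\le e^{-kp}$.

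Fix such $H_3$ and $\mathcal U$, and fix $Z$.

*Step 3: small shifts.* Let $\mathcal W_E=\{x:P_{\mathcal U}x=0,\ xP_E=0\}$. Define $T_{E,t}F(y)=E_\Omega F(y+t\Omega)$, where $\Omega$ is standard Gaussian in $\mathcal W_E$.

The weights for polynomial extrapolation to $0$ from the nodes $1^2,\dots,k^2$ are

$$c_j=\frac{2(-1)^{j-1}(k!)^2}{(k-j)!(k+j)!},\qquad|c_j|\le2.$$

The interpolation remainder formula gives $|1-\sum_jc_je^{-j^2x}|\le(kx)^k$ for $x\ge0$.

Let $(F,E)$ be $(F_i,E_i)$ or $(\bar F_i,0)$. For $0<t\le d^{-110}$, put $\mathcal RF=F-\sum_jc_jT_{E,jt}F$. The Fourier multiplier of $\mathcal R$ is at most $d^{-k}$ in modulus where $\|P_{\mathcal U}^\perp\Xi P_E^\perp\|_F\le d^2/\eta$. Elsewhere it is at most $2k+1$, and some column of $\eta\Xi P_E^\perp$ is at distance at least $d$ from $\mathcal U$. By (7) and (8), $E\|\mathcal RF\|_{L^2}^2\le e^{-18k}$.

Since $Y$ has density $\chi^2$, the Cauchy–Schwarz inequality gives

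$$E\big(|\mathcal RF(Y+x)|/\chi(Y)\big)\le e^{-9k}\tag{9}$$

for every shift $x$ independent of $H_2$. Below, "err" denotes a nonnegative term with $E(\mathrm{err}/\chi(Y);\ \|Y\|_F\le d^2)\le e^{-8k}$. These expectations include $H_2$, $G_2$ and $\Gamma$.

Suppose that $y-Y$ and $x\in\mathcal W_E$ are independent of $H_2$, with $\|y-Y\|_F\le d^{-100}$ and $\|x\|_F\le d^{-20}t$. Shifting $jt\Omega$ by $x$ has likelihood ratio within $2d^{-19}$ of one, except with probability $2e^{-d^2/2}$. By (6) and the Hölder inequality, the exceptional part contributes $O(e^{-d^2/4})\chi(Y)$ on average over $\Gamma$. Applying (9) at $y$ and $y+x$, we obtain

$$|F(y+x)-F(y)|\le\tau\sum_{j\le k}T_{E,jt}F(y)+\mathrm{err},\qquad\tau=d^{-18}.\tag{10}$$

*Step 4: the procedure.* Put $t_1=d^{-150}$, $t_2=d^{-110}$ and

$$y_0=Y+\eta^2P_{\mathcal U}Z,\qquad y_i=y_0+\eta^2P_{\mathcal U}^\perp ZP_{E_i},\qquad y=Y+\eta^2Z.$$

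Define

$$A_i(\Gamma)=\frac1{\chi(Y)}\Big(F_i(y_i;\Gamma)-\tau\sum_{j\le k}T_{E_i,jt_1}F_i(y_i;\Gamma)\Big)_+,$$
$$a_i=\frac1{\chi(Y)}\Big((1-k\tau)\bar F_i(y_0)-2\tau\sum_{j\le k}T_{0,jt_2}\bar F_i(y_0)\Big)_+.$$

Since $y-y_i\in\mathcal W_{E_i}$, (10) with $t=t_1$ gives $\chi(Y)A_i\le F_i(y;\Gamma)+\mathrm{err}$. By (6),

$$A_i(\Gamma)\le(1+d^{-10})\,\mathcal P_{G_3}(h(X)=i\mid\Gamma)+\mathrm{err}/\chi(Y).\tag{11}$$

Next, apply (10) to $\bar F_i$ at $y_0$, with $t=t_2$ and the shifts $y_i-y_0+jt_1\Omega$, $0\le j\le k$, where $\Omega\in\mathcal W_{E_i}$. These shifts lie in $\mathcal W_0$. They are small enough unless $\|\Omega\|_F>d^2$, and by (6) this event contributes only an error term. Hence

$$E_\Gamma A_i\ge a_i-\mathrm{err}/\chi(Y).\tag{12}$$

Finally, $\sum_ig_i=\chi$ and (6) give $\sum_ia_i=1+O(d^{-10})$.

The procedure obtains $P_{\mathcal U}Z$ by row queries, which determines all $a_i$. It selects $i$ with probability $(1-d^{-2})a_i$. It obtains $ZP_{E_i}$ by column queries, which determines $A_i$. It then draws $\Gamma$ with subprobability density $A_i/\max(a_i,E_\Gamma A_i)$ relative to its Gaussian law, and outputs $(i,\ yP_{E_i}+\eta H_3\Gamma)$. It aborts with the remaining probability, and whenever these instructions are not well defined.

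Let $\mathcal E$ be the sum over $i$ of the errors in (11) and (12), averaged over $\Gamma$. Given $G_2$, the output law exceeds the true law by mass at most $\mathcal E$, and the abort probability is at most $2d^{-2}+\mathcal E$.

*Step 5: most $H_2$.* The event $\mathcal B=\{\|Y\|_F\le d^2,\ \mathcal E>e^{-k}\}$, restricted to the retained $G_2$, is determined by $(G_2,H_2G_2)$. Its probability is at most $e^{-4k}$. If $\mathcal P(\mathcal B\mid H_2)\ge e^{-2\beta}$, the conditional law of $G_2$ on $\mathcal B$ is spread by Lemma 4(ii). For most $H_2$, Lemma 4(i) would then give $e^{-2\beta}\le e^{k/4-2k}$, which is false. Thus $\mathcal P(\mathcal B\mid H_2)$ is negligible for most $H_2$. □

**Lemma 7.** *Let $f$ be a randomized map from $R^{d\times N}$ into a set of size at most $e^{du^4}$, and put*

$$X=H_1G_1+\eta H_2G_2+\eta^2H_3G_3+\eta^3Z.$$

*There is a procedure which knows $H_1,H_2,H_3$, makes at most $2K$ queries to $Z$, and either gives an output or aborts. After an abort, it reads all of $Z$ and gives an output.*

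*Suppose that $Z$ is independent of the $H_i,G_i$, and that $\mathcal P(\|Z\|_F>d^3)$ is negligible. Then, for most $(H_1,H_2,H_3)$, the abort probability is at most $1/d$, and the joint law of $Z$ and the output is within negligible distance of that of $(Z,f(X))$.*

**Proof:** By averaging, the random seed of $f$ may be fixed. Write $X=H_1G_1+\eta X'$, and apply Lemma 5 with $X'$ in place of $Z$. Let $\bar R(\cdot\mid X')$ be the average of the kernels $R_E$ over $\mathcal A$.

For each $i\le\lceil e^{2k}\rceil$, independently draw a uniform $E_i\in\mathcal A$, a uniform $U_i\in[0,1]$, and a seed defining a function $o_i(X'P_{E_i})$ with law $R_{E_i}(\cdot\mid X'P_{E_i})$. Let $h(X')$ be the first $i$ for which

$$U_i\le\frac{P(o_i\mid X')}{e^k|\mathcal A|\,\bar R(o_i\mid X')},$$

or $1$ if there is none.

One trial is accepted with value $o$ with probability $\min(P,e^k\sum_ER_E)(o)/(e^k|\mathcal A|)$. Since $|\mathcal A|=e^{o(k)}$, Lemma 5 shows that the law of $o_{h(X')}$ differs negligibly from $P(\cdot\mid X')$, on average over $X'$ and for most $H_1$.

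Given the seeds and $H_1$, the function $h$ does not depend on $H_2,H_3$. Apply Lemma 6 to it, and convert an output $(i,x)$ to $o_i(x)$. After averaging, the resulting subprobability law given $Z$ exceeds the law of $f(X)$ given $Z$ by negligible expected mass. After an abort, read $Z$ and draw from the normalized positive part of the difference of these laws. □

## 4. Lower bound analysis

In this section, Theorem 1 is proved. A *key* is a tuple $\mathcal K=(B,H_1,H_2,H_3)$ of independent matrices as in Section 3. For $Z\in R^{d\times L}$, put

$$\Sigma'_{\mathcal K}(Z)=H_1H_1^T+\eta^2H_2H_2^T+\eta^4H_3H_3^T+\eta^6ZZ^T/L,$$
$$\Sigma_{\mathcal K}(Z)=\bar B^2+\eta^2\Sigma'_{\mathcal K}(Z).$$

When the key is known, a product with $\Sigma'_{\mathcal K}(Z)$ costs two queries to $Z$. A Gaussian sample with this covariance costs one.

*Outline of the results of Section 4:* Lemma 8 replaces a protocol on $u$ pools with covariance $\Sigma_{\mathcal K}(Z)$ by a protocol on the single matrix $Z$. The new protocol usually makes at most $u^{30}$ queries, even if the old one makes more. The hard model consists of $m$ nested levels of pools. Each level multiplies the condition number by a fixed power of $d$, and the learning time by $u$.

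**Lemma 8.** *Consider a protocol on $u$ pools with at most $Q$ queries, where $u^{32}\le Q\le u^{33}$. For each key, there is a protocol on one matrix $Z$ with the same states and at most $4Q$ queries. For each fixed $Z$ with $ZZ^T/L\preceq d^2I$, outside a set of keys of probability $e^{-cd}$, the following hold for every initial state.*

*(i) The law of its final state is within negligible distance of that of the original protocol on independent pools with covariance $\Sigma_{\mathcal K}(Z)$.*

*(ii) It makes more than $u^{30}$ queries with probability at most $u^{-2}$.*

**Proof:** Write $\Sigma'=\Sigma'_{\mathcal K}(Z)$. A matrix of $N$ independent $N(0,\Sigma')$ samples has the form in Lemma 7, with inner matrix $\tilde Z=Z\Gamma/\sqrt L$ for a fresh standard $L\times N$ matrix $\Gamma$. A query to $\tilde Z$ costs one query to $Z$.

The new protocol has a testing phase and a final phase. It starts with $\mathcal V=0$, and computes $\Sigma'v$ whenever a vector $v$ is added to $\mathcal V$.

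A test consists of $u^3$ independent light runs from the initial state. Its output is the first witness found, or "none". It is simulated by Lemma 7. If it yields a witness, add the witness to $\mathcal V$ and repeat. Testing ends after "none", an abort, or $J$ witnesses.

In the final phase, simulate one light run by Lemma 7, with output either its final state or "stopped". If a final state is returned without an abort, finish. Otherwise read all $Q+J$ columns of $\tilde Z$ and obtain the output. If this output is "stopped", draw the record of the light run conditionally on $\tilde Z$ and this output, and complete the run by Lemma 3(ii).

Without this last repair, at most $2K(J+1)+2J\le u^{30}$ queries are made. The repair adds at most $(Q+J)+2Q$, so the total is at most $4Q$.

For fixed $B$, the maps to which Lemma 7 is applied are indexed by the initial state, the witnesses and $\tilde A$. By (5) and Lemma 3, there are at most $e^{du^4}$ such maps. Their output sets obey the same bound, and their inputs have at most $u^{37}$ columns. Thus Lemma 7 holds for all of them simultaneously, for most $(H_1,H_2,H_3)$. Whatever the testing phase returns, Lemmas 3 and 7 now give (i).

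To prove (ii), consider the ideal experiment in which all the runs use true pools. Aborts, rejections and simulation errors have total probability $O(J/d)$. Up to this error, the witnesses and the occurrence of an escape in the final run can be coupled with those of the ideal experiment.

For fixed $\Sigma'$, ideal testing can be carried out with at most $Ju^3Q\le u^{39}$ products with $B$. Indeed, a pool can be written as $BG+\sigma G'+\eta Z'$, with all three matrices $G,G',Z'$ generated explicitly. If $J$ witnesses are found, then (5) shows that, after division by $d$, they satisfy the event in Lemma 2. This has probability at most $e^{-kJ}$. Since $du^2=o(kJ)$, outside a set of $B$ of probability $e^{-d}$ it has conditional probability at most $e^{-d}$ for every initial state.

Otherwise, testing ends with "none". The probability that it does so at a subspace whose escape probability exceeds $u^{-5/2}$ is at most $J(1-u^{-5/2})^{u^3}$. Hence a repair is needed with probability at most

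$$O(J/d)+e^{-d}+Je^{-\sqrt u}+u^{-5/2}\le u^{-2}.\qquad\square$$

**Proof of Theorem 1:** *Step 1: the model.* Let $m=\lfloor\log\kappa/(1600\log d)\rfloor$. With $C=4000$ and $c=10^{-6}$,

$$2\le m\le\sqrt{\log d},\qquad\eta^{16m}\ge\kappa^{-1},\qquad T\le u^{m-1}.$$

Take independent keys $\mathcal K_0,\dots,\mathcal K_{m-1}$, a further copy $B_m$ of $B$, and a standard $d\times k_*$ matrix $H_*$, where $k_*=d-1-(4m+1)k=(1-o(1))d$. Call these matrices the parameters.

Let $Z_m$ be a pool with covariance

$$\bar B_m^2+\eta^2(H_*H_*^T+\iota\eta^2I).\tag{13}$$

The hard model has $\iota=0$. The value $\iota=1$ is used only for comparison. For $j<m$, let $Z_j$ be a pool with covariance $\Sigma_{\mathcal K_j}(Z_{j+1})$.

A counter runs modulo $u^m$. Whenever it is divisible by $u^j$, the pool $Z_j$ is redrawn, with higher levels redrawn first. The regime consists of the counter and $Z_1,\dots,Z_m$. If $x$ is the first column of the current $Z_0$, the observation is

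$$\phi_n=(x_1,\dots,x_{d-1})^T/d,\qquad y_n=x_d/(11d^{3/2}).$$

By F1, the empirical covariance $ZZ^T/L$ of a pool lies between $1-5d^{-1/2}$ and $1+5d^{-1/2}$ times its covariance, except with probability $2e^{-d/2}$. In the actual model, each draw of $Z_1,\dots,Z_m$ is conditioned on this event. This changes the law over one counter period negligibly, so Steps 3–5 use unconditioned pools.

The regime regenerates once per period, so it has a unique invariant law. Start it from that law. Then A1 holds.

*Step 2: A2 and A3.* Let $\bar\Sigma$ be the covariance of $x$ obtained by replacing each empirical pool covariance by its unconditioned mean. In every regime, the covariance of $x$ lies between $(1-5d^{-1/2})^m\bar\Sigma$ and $(1+5d^{-1/2})^m\bar\Sigma$. This proves the last assertion of the theorem.

Realize the range of each copy of $B$ as the range of a standard $d\times k$ matrix $H_0$. If $\|H_0\|\le3\sqrt d$, then $B^2\succeq d^{-2}H_0H_0^T$. Together, these matrices, the $H_i$ from the keys, and $H_*$ form a standard $d\times(d-1)$ matrix $\mathbf H$. With probability $1-o(1)$,

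$$\eta^{8m+2}d^{-2}\mathbf H\mathbf H^T\preceq\bar\Sigma\preceq dI.$$

By F2, the first $d-1$ rows of $\mathbf H$ have least singular value at least $1/d$ with probability $1-o(1)$. These bounds imply A2.

Let $v$ be a unit normal to the range of $\mathbf H$. With probability at least $0.9$, we have $1/10\le\sqrt d\,|v_d|\le3$. On this event, put

$$\theta^\circ=-\frac{(v_1,\dots,v_{d-1})^T}{11\sqrt d\,v_d},\qquad\text{so that}\qquad\frac1{34}\le\|\theta^\circ\|\le\frac{10}{11}.$$

Only the terms $\sigma^2I$ contribute to $v^T\bar\Sigma v$, so $v^Tx$ has variance at most $3\sigma^2$ in every regime. Hence $y_n-\theta^{\circ T}\phi_n$ has variance at most $\sigma^2$ in every regime.

The vector $\theta_*$ minimizes the stationary squared residual. Therefore $\|\theta_*-\theta^\circ\|^2\le\kappa\sigma^2$, and its residual variance is at most $2\sigma^2$ in every regime. This gives A3. Call the parameters good if all the events of this step hold. They are good with probability at least $0.8$.

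*Step 3: removal of the levels.* From now on, probabilities include the random parameters. Add one bit to the learner, recording whether some prediction has been within $1/\kappa$ of its target. Fix the learner's seed.

With probability at least $1-1/u$, the $T$ observations lie in one counter period. Fix such an initial counter value, and pad the learner with idle steps so that it runs for the full period.

A *level-$j$ program* is a sequence of $u^{m-j}$ protocols, one for each successive value of $Z_j$. Each starts from the final state of its predecessor. The program may depend on $\mathcal K_0,\dots,\mathcal K_{j-1}$ but on no other parameter. The learner is a level-0 program with one query per pool.

Put $Q_j=u^{32}(5m)^j$, so that $Q_j\le u^{33}$ for $j\le m$. Given a level-$j$ program, group its protocols into blocks of $u$. Stop any block which attempts more than $Q_j$ queries, and apply Lemma 8 to each block. This produces a level-$(j+1)$ program.

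The pools of level $j+1$ are independent of $\mathcal K_j$, and there are at most $u^m=\exp(O(\log^{3/2}d))$ of them. Hence, except with negligible probability, the conclusions of Lemma 8 hold for all of them. The sum of the errors in Lemma 8(i) is also negligible.

No block is stopped at level 0. At level $j+1$, a block can be stopped only if at least $m+1$ of its protocols make more than $u^{30}$ queries, because $u^{31}+4mQ_j\le Q_{j+1}$. By Lemma 8(ii), this has probability at most

$$\binom u{m+1}u^{-2(m+1)}\le u^{-m-1}.$$

Summing over blocks and levels, the joint law of the parameters and the final state changes by $O(m/u)=o(1)$. We are left with one protocol which starts from a fixed state, makes at most $u^{33}$ queries to $Z_m$, and does not depend on $B_m,H_*$.

*Step 4: estimation.* By (5) and Lemma 2 with $j=1$, this protocol escapes from $\mathcal V=0$ with probability at most $e^{-k}$. By Lemma 3, up to a further error $o(1)$, its final state is a randomized function of the keys, $B_m$, and

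$$H_*G+\iota\eta G',\tag{14}$$

where $G,G'$ are standard matrices with $u^{33}+J$ columns. This function does not depend on $\iota$.

Let $\iota=0$, and condition on the keys, $B_m$, $G$ and $H_*G$. The restriction of $H_*$ to the orthogonal complement of the range of $G$ is still standard. So, up to sign, $v$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. Its absolute inner product with any unit vector determined by the final state is therefore below $1/2$ with probability $1-o(1)$.

For good parameters, $\|\hat\theta_T-\theta_*\|\le1/100$ forces this inner product to exceed $1/2$ for the direction of $(\hat\theta_T,0)$. Hence good parameters and accurate estimation occur together with probability $o(1)$.

*Step 5: prediction.* With probability $1-o(1)$, the least singular value of $G$ is at least one and $\|G'\|_F\le d$. After averaging over $H_*$, the laws of (14) for $\iota=0$ and $\iota=1$ then differ by $O(\eta d)$. So the added bit has the same law in both cases, up to $o(1)$.

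For $\iota=1$, with probability $1-o(1)$ the covariance of $x$ is at least $\eta^{8m+4}I/2$ throughout the period. Given the regimes, the past and $\phi_n$, the variable $y_n$ is then Gaussian with standard deviation at least $\eta^{4m+3}\ge\kappa^{-1/2}$. The bit is therefore set with probability at most $T\kappa^{-1/2}+o(1)=o(1)$. The same follows for $\iota=0$.

All estimates are uniform over learners, seeds and the retained counter values. Since the parameters are good with probability at least $0.8$, some good choice of them gives both conclusions with probability $1-o(1)$. □

## 5. Mean-square error analysis

In this section, Theorem 2 is proved, and $d$ is again the number of features.

**Proof of Theorem 2:** Condition on the regime path.

(i) Put $\vartheta_n=\theta_n-\theta_*$, $r_n(\theta)=y_n-\theta^T\phi_n$, $A=d/(1-\alpha\lambda)$ and $\theta_{-1}=\theta_0$. Gaussian fourth moments give $E\|\delta_{n+1}e_{n+1}\|^2\le CA^2$. Hence $E\|\theta_n-\theta_{n-1}\|^2\le C\gamma^2A^2$.

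We have $\delta_{n+1}=r_n(\theta_n)-\alpha r_{n+1}(\theta_n)$, and the second term has mean zero given $X_0,\dots,X_n$. Since the projection is nonexpansive,

$$E\|\vartheta_{n+1}\|^2\le E\|\vartheta_n\|^2+2\gamma E\big(r_n(\theta_n)\vartheta_n^Te_{n+1}\big)+C\gamma^2A^2.$$

On the unit ball, the function $\theta\mapsto r_n(\theta)(\theta-\theta_*)^Te_{n+1}$ has a Lipschitz constant with second moment at most $CA^2$. Replacing $\theta_n$ by $\theta_{n-1}$ therefore changes the middle expectation by at most $C\gamma A^2$.

The pair $(\theta_{n-1},e_n)$ is independent of $X_n$. By A2 and A3,

$$E\big(r_n(\theta_{n-1})\vartheta_{n-1}^Te_{n+1}\big)\le-\kappa^{-1}E\|\vartheta_{n-1}\|^2+2\kappa^{-3}.$$

Also, $E\|\vartheta_{n-1}\|^2\ge E\|\vartheta_n\|^2-C\gamma A$. Consequently,

$$E\|\vartheta_{n+1}\|^2\le(1-2\gamma/\kappa)E\|\vartheta_n\|^2+C\gamma^2A^2+4\gamma\kappa^{-3}.\tag{15}$$

Iteration gives (4). Taking $\gamma$ to be a small multiple of $(\kappa A^2)^{-1}$ makes the mean-square error less than $10^{-7}$ after $O(\kappa^2A^2)$ steps.

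For finite precision, store the parameter, the trace and the previous observation to $b$ binary places, rounding towards zero and clipping at $2^b$. Each update is perturbed by $O(A2^{-b})$ in $L^2$, which adds $O(A^2 2^{-b})$ to (15). Thus $b=O(\log\kappa)$ keeps the mean-square error below $10^{-6}$. The Markov inequality gives the probability claim.

(ii) Store the first $d$ observations and solve $\theta^T\phi_n=y_n$, $n<d$. By A2, the coefficient matrix is the sum of $\kappa^{-1/2}$ times a standard matrix and an independent matrix. By F2, its inverse has norm at most $d\sqrt\kappa$ with probability $1-o(1)$. By A3, the residual vector at $\theta_*$ has norm at most $d\kappa^{-3}/2$ with probability $1-o(1)$.

The error is then at most $d^2\kappa^{-5/2}/2\le\kappa^{-2}/2$. Storing each entry with $O(\log\kappa)$ bits adds at most the same amount. □

## 6. Special case

In on-line prediction, no statistical assumption is made about the data. Gradient descent for linear regression (Cesa-Bianchi, Long, & Warmuth, 1996) and a variant of temporal-difference learning (Schapire & Warmuth, 1996) have worst-case bounds on their total squared loss. For unit-bounded data fitted by a unit-bounded linear predictor with total squared loss $O(1)$, gradient descent therefore makes $O(\epsilon^{-2})$ errors larger than $\epsilon$.

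The next corollary shows that a power of $1/\epsilon$ is necessary with nearly linear memory. This holds even for nonlinear predictions and a sequence fixed in advance.

**Corollary 1.** *Let $c,C$ be as in Theorem 1, and let $d^{C+1}\le1/\epsilon\le d^{\sqrt{\log d}}$. For every learner with at most $d^{1.01}$ bits, there are a deterministic sequence of length $\lfloor\epsilon^{-c/2}\rfloor$ and a vector $\theta$ satisfying*

$$\|\theta\|\le1,\qquad\|\phi_n\|\le1,\qquad|y_n-\theta^T\phi_n|\le\epsilon^2,$$

*on which every prediction errs by more than $\epsilon$ with probability $1-o(1)$.*

**Proof:** Take $\kappa=1/(d\epsilon)\ge\epsilon^{-1/2}$. Apply Theorem 1 to the learner which divides each observation by $d$, runs the given learner, and multiplies its prediction by $d$. By A2, A3 and Gaussian tail bounds, with probability $1-o(1)$ all rescaled features have norm at most one, and all rescaled residuals are at most $\kappa^{-3}\le\epsilon^2$. Averaging over the data yields a deterministic sequence. □

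## 7. Conclusion

Policy evaluation with bounded memory has been analyzed for Gaussian Markov switching models with persistent excitation and an almost exactly representable cost function. For $d^C\le\kappa\le d^{\sqrt{\log d}}$, learners with at most $d^{1.01}$ bits need $\kappa^{\Omega(1)}$ observations in the worst case. Constant step-size temporal-difference learning needs $\kappa^{O(1)}$ observations, and $O(d^2\log\kappa)$ bits reduce the number to $d$. On this class, the polynomial dependence on conditioning is thus a cost of small memory. The sharp exponent, larger condition numbers, and memory between $d^{1.01}$ and $d^2$ are not settled here.
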